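# A short proof of the manifold theorem for tensors of fixed TT-rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Holtz, Rohwedder and Schneider showed that the tensors in $\mathbb R^{n_1\times\cdots\times n_d}$ of a fixed TT rank form an embedded manifold, and that gauge conditions give every tangent vector a unique representation. We give a short, self-contained proof of both statements, for $d\ge2$, every positive rank vector that is attained, and every sequence of positive definite gauge matrices. Once the gauge is fixed, the right parts of a TT decomposition depend *linearly* on the represented tensor. Each component can then be read off by one matrix division, so the gauged parametrization has an explicit left inverse that is smooth on an open set of the ambient space. The embedding property and the description of the tangent space both follow by the chain rule.

**Mathematics Subject Classification (2020)** 15A69 · 53A07 · 57R40

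## 1 Introduction

The tensor train (TT) format [8] represents a tensor of order $d$ by $d$ arrays of order at most three. Many algorithms for high-dimensional differential equations and optimization problems work on the set $\mathbb T$ of tensors of one fixed TT rank. They rely on the results of Holtz, Rohwedder and Schneider [5]: $\mathbb T$ is an embedded submanifold, and its tangent spaces and local charts are parametrized by component functions that satisfy gauge conditions.

The proof in [5] has several stages. It computes the dimension from a quotient by orthogonal groups, and constructs gauged representations of tangent vectors by a sweep through the components. It proves their uniqueness by a change of gauge and a triangular system of Gram matrices. A dimension count and the inverse mapping theorem complete the argument.

Later proofs take other routes. Uschmajew and Vandereycken [10] and Haegeman et al. [4] form the quotient by a Lie group action and then embed it. Falcó, Hackbusch and Nouy [3] build charts from minimal subspaces. The shortest proof known to us is in the survey [11, Sect. 9.3.3], which we describe from memory. It constructs a local submersion from Schur complements by induction on the order, and treats the tangent space in a separate step. For submersions in the Hilbert space setting, see [1].

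Our proof belongs to a different line of ideas, the recovery of TT components from linear information about the tensor. This goes back at least to the cross formula of Oseledets and Tyrtyshnikov [9], and it underlies the sketching methods of Hur et al. [6] and of Kressner, Vandereycken and Voorhaar [7]. In particular, recursive sketches and separate linear equations for the components appear in [6]. The closest geometric construction is that of Borovik, Friedman, Hoşten and Pfeffer [2, Sect. 6]. They parametrize a dense open subset of the TT variety by successive skeleton decompositions, with an identity block prescribed in the components. In the notation below, this normalization corresponds to $K_i=(I\;\;0)$.

Our contribution is to take the sketches from the gauge conditions themselves. The recovery formula then inverts the parametrization of [5], at every point of $\mathbb T$ and for every gauge, and it remains smooth at nearby tensors outside $\mathbb T$. The manifold theorem and the tangent space theorem both reduce to one short lemma of linear algebra. We need no group action, no induction over manifolds, no rank computation for a Jacobian of Schur complements, and no separate existence and uniqueness arguments for the gauge. The inverse function theorem is used only to pass from the parametrization to local equations.

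Section 2 fixes the notation, and Sect. 3 proves the known equality of TT rank and separation rank. Section 4 states the main result and contains the new argument. Section 5 constructs a local constraint function and corrects the number of constraints printed in [5].

## 2 The TT format: notations and definitions

Throughout, $d\ge 2$ and $E=\mathbb R^{n_1\times\cdots\times n_d}$. The vector $\underline r=(r_1,\dots,r_{d-1})$ has positive integer entries, and $r_0=r_d=1$. This leaves out only the zero tensor, which forms a rank class of its own. Multi-indices are ordered lexicographically.

### 2.1 Unfoldings and separation rank

For $Z\in E$ and $0\le i\le d$, let $A_i(Z)$ be the unfolding with row index $(x_1,\dots,x_i)$ and column index $(x_{i+1},\dots,x_d)$, and let $\mathcal R_i(Z)$ be its row space. We identify $Z$ with the single row $A_0(Z)$. The *separation rank* of $Z$ is $(\operatorname{rank}A_i(Z))_{i=1}^{d-1}$.

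If the columns of a matrix $B$ are indexed by $(x_i,\dots,x_d)$, we write $\widehat B$ for the matrix obtained by moving $x_i$ to the row index:
$$\widehat B\big((k,x_i),(x_{i+1},\dots,x_d)\big)=B\big(k,(x_i,\dots,x_d)\big).$$
Then $\widehat{A_{i-1}(Z)}=A_i(Z)$ and $\widehat{MB}=(M\otimes I_{n_i})\widehat B$. Taking $B=MA_{i-1}(Z)$ shows:
$$\text{if the rows of }B\text{ lie in }\mathcal R_{i-1}(Z),\text{ then the rows of }\widehat B\text{ lie in }\mathcal R_i(Z).\tag{1}$$

### 2.2 Decompositions, left and right parts

A *TT decomposition of size* $\underline r$ is a representation
$$Z(x_1,\dots,x_d)=V_1(x_1)\cdots V_d(x_d),\qquad V_i(x_i)\in\mathbb R^{r_{i-1}\times r_i},$$
which we abbreviate by $Z=[V_1,\dots,V_d]$. We identify the component function $V_i$ with its left unfolding, the matrix in $C_i:=\mathbb R^{(r_{i-1}n_i)\times r_i}$ with row index $(k_{i-1},x_i)$ and column index $k_i$. Its right unfolding $R(V_i)$ has row index $k_{i-1}$ and column index $(x_i,k_i)$. The decomposition is *minimal* if every $V_i$ has independent columns and every $R(V_i)$ has independent rows.

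The *left part* $V^{\le i}$ is the matrix with rows $V_1(x_1)\cdots V_i(x_i)$. The *right part* $V^{>i}$ is the matrix with columns $V_{i+1}(x_{i+1})\cdots V_d(x_d)$. We put $V^{\le0}=V^{>d}=(1)$. Thus $V^{>0}=Z$ and
$$A_i(Z)=V^{\le i}V^{>i}\qquad(0\le i\le d).\tag{2}$$
The right parts $B_i=V^{>i}$ are characterized by the backward recursion
$$B_d=(1),\qquad \widehat B_{i-1}=V_iB_i\quad(1\le i\le d).\tag{3}$$

## 3 TT rank and separation rank

In [5], $\mathbb T$ is defined through minimal decompositions. The following known lemma, cf. [5, 8], translates this into a condition on unfoldings.

**Lemma 1** *A tensor $Z$ has a minimal decomposition of size $\underline r$ if and only if its separation rank is $\underline r$.*

*Proof* For any decomposition of size $\underline r$,
$$V^{\le i}=(V^{\le i-1}\otimes I)\,V_i,\qquad V^{>i-1}=R(V_i)\,(I\otimes V^{>i}).$$
By induction, the decomposition is minimal exactly when all left parts have independent columns and all right parts have independent rows. By (2), this means $\operatorname{rank}A_i(Z)=r_i$ for $0\le i\le d$. The conditions for $i=0,d$ say only that $Z\neq0$, and follow from the others.

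It remains to show that a tensor of separation rank $\underline r$ has some decomposition of size $\underline r$. Choose matrices $B_i$ whose rows are bases of $\mathcal R_i(Z)$, with $B_0=Z$ and $B_d=(1)$. By (1), there are $V_i\in C_i$ satisfying (3), so $Z=[V_1,\dots,V_d]$. □

The set of tensors of TT rank $\underline r$ is therefore
$$\mathbb T=\{Z\in E:\ \operatorname{rank}A_i(Z)=r_i\ \text{ for }1\le i<d\}.$$

## 4 The manifold of tensors of fixed TT rank and its tangent space

### 4.1 Main result

Fix $U\in\mathbb T$, a minimal decomposition $U=[U_1,\dots,U_d]$, and symmetric positive definite matrices $G_i$ of order $r_{i-1}n_i$ for $1\le i<d$. The space of gauged variations and the associated parametrization are
$$X=\{W\in C_1\times\cdots\times C_d:\ U_i^TG_iW_i=0\text{ for }1\le i<d\},$$
$$\Psi:X\to E,\qquad \Psi(W)=[U_1+W_1,\dots,U_d+W_d].$$

An *embedding* is a smooth immersion that is a homeomorphism onto its image. A subset of $E$ is an *embedded submanifold* of dimension $D$ if each of its points has a relatively open neighbourhood that is the image of an open subset of $\mathbb R^D$ under an embedding. The tangent space $\mathcal T_U\mathbb T$ consists of the velocities $\gamma'(0)$ of $C^1$ curves $\gamma$ in $E$ that take values in $\mathbb T$ and satisfy $\gamma(0)=U$.

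**Theorem 1** *With these data, the following statements hold.*

(a) *The space $X$ has dimension*
$$D=\sum_{i=1}^d r_{i-1}n_ir_i-\sum_{i=1}^{d-1}r_i^2 .$$
*The set $\Omega=\{W\in X:\Psi(W)\in\mathbb T\}$ is an open neighbourhood of $0$ in $X$, and $\Psi|_\Omega$ is an embedding onto a relatively open subset of $\mathbb T$. In particular, $\mathbb T$ is an embedded submanifold of $E$ of dimension $D$.*

(b) *The linear map*
$$\tau(W)=\sum_{i=1}^d\,[U_1,\dots,U_{i-1},W_i,U_{i+1},\dots,U_d]$$
*is a bijection from $X$ onto $\mathcal T_U\mathbb T$. That is, every tangent vector has exactly one $(G_i)$-gauged representation.*

(c) *Let $c=n_1\cdots n_d-D$. There are open neighbourhoods $N_U\subseteq E$ of $U$ and $N_0\subseteq\Omega$ of $0$, and a smooth submersion $g:N_U\to\mathbb R^c$, such that*
$$\mathbb T\cap N_U=\Psi(N_0)=g^{-1}(0).$$

**Remark 1** Part (b) is Theorem 2 of [5]. After a basis of $X$ is chosen, (a) and (c) give Theorem 3 and Lemmas 4 and 8 of [5]; see Remark 3 for the value of $c$. Part (a) says slightly more than those results, since it applies to the whole set $\Omega$ and not only to a small neighbourhood of $0$.

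### 4.2 An explicit inverse of the parametrization

For $1\le i<d$, the matrix $U_i$ has independent columns, so we may put
$$K_i=(U_i^TG_iU_i)^{-1}U_i^TG_i .$$
Then $K_iU_i=I$, and the gauge conditions read $K_iW_i=0$. In terms of $V_i=U_i+W_i$,
$$W\in X\iff K_iV_i=I\quad\text{for }1\le i<d.\tag{4}$$

To an arbitrary tensor $Z\in E$ we attach matrices $B_i=B_i(Z)$ with $r_i$ rows, defined by
$$B_0=Z,\qquad B_i=K_i\widehat B_{i-1}\quad(1\le i<d),\qquad B_d=(1).\tag{5}$$
For $i<d$ they depend linearly on $Z$. By (1) and induction,
$$\text{the rows of }\widehat B_{i-1}\text{ and of }B_i\text{ lie in }\mathcal R_i(Z)\qquad(1\le i<d).\tag{6}$$

Let $N\subseteq E$ be the open set on which $B_1,\dots,B_{d-1}$ have independent rows. On $N$, each $B_i$ with $1\le i\le d$ has the right inverse $B_i^+=B_i^T(B_iB_i^T)^{-1}$, and we define
$$\Phi(Z)=\big(\widehat B_{i-1}B_i^+-U_i\big)_{i=1}^d .\tag{7}$$
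For $i<d$ we have $K_i\widehat B_{i-1}B_i^+=B_iB_i^+=I$. So by (4), $\Phi$ is a smooth map from $N$ to $X$.

**Lemma 2**

(a) *For $W\in X$, the tensor $\Psi(W)$ lies in $\mathbb T$ if and only if it lies in $N$. In that case $\Phi(\Psi(W))=W$.*

(b) *If $Z\in\mathbb T\cap N$, then $\Psi(\Phi(Z))=Z$.*

*Proof* (a) Put $V_i=U_i+W_i$ and $Z=\Psi(W)$. By (3) and (4),
$$K_i\,\widehat{V^{>i-1}}=K_iV_iV^{>i}=V^{>i}\qquad(1\le i<d).$$
Hence the right parts satisfy (5), and $B_i=V^{>i}$ for all $i$. By (2) and (6), $B_i$ and $A_i(Z)$ have the same row space for $1\le i<d$. Thus $Z\in\mathbb T$ if and only if $Z\in N$. In that case, (3) gives $\widehat B_{i-1}B_i^+=V_i$ for all $i$, which is $\Phi(Z)=W$.

(b) For $1\le i<d$, the $r_i$ independent rows of $B_i$ lie in the $r_i$-dimensional space $\mathcal R_i(Z)$, so they span it. By (6), $\widehat B_{i-1}=V_iB_i$ for some $V_i\in C_i$. This also holds for $i=d$, because $B_d=(1)$. Necessarily $V_i=\widehat B_{i-1}B_i^+$, and (3) gives $Z=[V_1,\dots,V_d]=\Psi(\Phi(Z))$. □

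### 4.3 Proof of Theorem 1(a) and (b)

(a) Since $K_i$ has rank $r_i$, the equation $K_iW_i=0$ imposes $r_i^2$ independent linear conditions on $W_i$. Hence $\dim X=D$.

By Lemma 2(a), $\Omega=\Psi^{-1}(N)$, which is open. It contains $0$ because $\Psi(0)=U\in\mathbb T$; in particular, $U\in N$ and $\Phi(U)=0$. By Lemma 2, $\Psi:\Omega\to\mathbb T\cap N$ is a bijection whose inverse is the restriction of $\Phi$, so it is a homeomorphism. Differentiating $\Phi\circ\Psi=\mathrm{id}$ gives
$$\Phi'(\Psi(W))\,\Psi'(W)=\mathrm{id}_X\qquad(W\in\Omega),\tag{8}$$
so it is also an immersion. As $U\in\mathbb T$ was arbitrary, $\mathbb T$ is an embedded submanifold of dimension $D$.

(b) By the product rule $\tau=\Psi'(0)$, which is injective by (8). Each $\tau(W)$ is the velocity of the curve $t\mapsto\Psi(tW)$, which lies in $\mathbb T$ for small $|t|$. Conversely, let $\gamma$ be a $C^1$ curve in $\mathbb T$ with $\gamma(0)=U$. By Lemma 2(b), $\gamma=\Psi\circ\Phi\circ\gamma$ near $0$, and therefore
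$$\gamma'(0)=\tau\big(\Phi'(U)\gamma'(0)\big)\in\tau(X).\qquad\square$$

**Remark 2** The gauged representation of a tangent vector $H=\tau(W)$ has a closed form. Differentiate the identity $\widehat B_{i-1}=V_iB_i$ along $t\mapsto\Psi(tW)$ and use (5). This gives
$$W_i=(I-U_iK_i)\,\widehat{B_{i-1}(H)}\,(U^{>i})^+\quad(1\le i<d),\qquad W_d=\widehat{B_{d-1}(H)} .$$

## 5 A local constraint function

Part (c) expresses a general property of embedded submanifolds. We include the argument for completeness.

*Proof of Theorem 1(c)* Choose a surjective linear map $Q:E\to\mathbb R^c$ with kernel $\tau(X)$. For $Z\in N$, put
$$P(Z)=\Psi(\Phi(Z)),\qquad g(Z)=Q\big(Z-P(Z)\big),\qquad F(Z)=\big(\Phi(Z),QZ\big).$$
Since $Q\tau=0$, we have $g'(U)=Q$. The derivative $F'(U):E\to X\times\mathbb R^c$ is injective: if $QH=0$, then $H=\tau(W)$ for some $W\in X$, and $\Phi'(U)H=W$ by (8). The dimensions agree, so by the inverse function theorem $F$ is injective on an open neighbourhood $N'\subseteq N$ of $U$.

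Let $N_U$ be the set of those $Z\in N'$ for which $P(Z)\in N'$ and $g'(Z)$ is surjective. It is open and contains $U$. For $Z\in N_U$, Lemma 2(a) gives $P(Z)\in\mathbb T$ and $\Phi(P(Z))=\Phi(Z)$. Consequently
$$g(Z)=0\iff F(Z)=F(P(Z))\iff Z=P(Z)\iff Z\in\mathbb T,$$
where the last step also uses Lemma 2(b). Finally, $N_0=\Psi^{-1}(N_U)$ is an open neighbourhood of $0$ in $\Omega$, and $\Psi(N_0)=\mathbb T\cap N_U$ by part (a). □

**Remark 3** Theorem 3 of [5] is printed with $c=\sum_{i=1}^{d-1}r_i^2$. This is the codimension of $X$ in $C_1\times\cdots\times C_d$, which in general differs from that of $\mathbb T$ in $E$. For $3\times3$ matrices of rank one, the two numbers are $1$ and $4$. A submersion defining $\mathbb T$ must have $n_1\cdots n_d-D$ components, as in Theorem 1(c). The statement in [5] asks only for a differentiable constraint function, however, and in that literal form it follows from ours by taking $(\|g\|^2,0,\dots,0)$.

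## 6 Conclusion

In a fixed gauge, the right parts of a TT decomposition are the linear functions (5) of the tensor. The multilinear equation $Z=[V_1,\dots,V_d]$ therefore splits into the $d$ separate linear equations (3), which are solved by (7) on a neighbourhood of $U$ in $\mathbb T$. This one formula yields the manifold structure of $\mathbb T$, its dimension, its gauged charts, and the existence and uniqueness of gauged tangent representations.

## References

1. Bachmayr, M., Eisenmann, H., Uschmajew, A.: Dynamical low-rank tensor approximations to high-dimensional parabolic problems: existence and convergence of spatial discretizations. Numer. Math. **157**, 781–822 (2025)
2. Borovik, V., Friedman, H., Hoşten, S., Pfeffer, M.: Numerical algebraic geometry for energy computations on tensor train varieties. arXiv:2512.06939 (2025)
3. Falcó, A., Hackbusch, W., Nouy, A.: Geometry of tree-based tensor formats in tensor Banach spaces. arXiv:2011.08466 (2020)
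4. Haegeman, J., Mariën, M., Osborne, T.J., Verstraete, F.: Geometry of matrix product states: metric, parallel transport and curvature. J. Math. Phys. **55**, 021902 (2014)
5. Holtz, S., Rohwedder, T., Schneider, R.: On manifolds of tensors of fixed TT-rank. Numer. Math. **120**, 701–731 (2012)
6. Hur, Y., Hoskins, J.G., Lindsey, M., Stoudenmire, E.M., Khoo, Y.: Generative modeling via tensor train sketching. arXiv:2202.11788 (2022)
7. Kressner, D., Vandereycken, B., Voorhaar, R.: Streaming tensor train approximation. SIAM J. Sci. Comput. **45**, A2610–A2631 (2023)
8. Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. **33**, 2295–2317 (2011)
9. Oseledets, I.V., Tyrtyshnikov, E.E.: TT-cross approximation for multidimensional arrays. Linear Algebra Appl. **432**, 70–88 (2010)
10. Uschmajew, A., Vandereycken, B.: The geometry of algorithms using hierarchical tensors. Linear Algebra Appl. **439**, 133–166 (2013)
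11. Uschmajew, A., Vandereycken, B.: Geometric methods on low-rank matrix and tensor manifolds. In: Grohs, P., Holler, M., Weinmann, A. (eds.) Handbook of Variational Methods for Nonlinear Geometric Data, pp. 261–313. Springer, Cham (2020)
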